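# ONE-ROUND DISTRIBUTED LEARNING WITH RANDOM FEATURES: THE SMOOTHNESS OF THE LOSS DECIDES THE NUMBER OF MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many local machines can share $N$ i.i.d. samples in kernel learning with a non-quadratic loss while keeping the optimal rate $N^{-1/2}$. Each machine may send one message of $\tilde{\mathcal O}(\sqrt N)$ bits, the size of a single random-feature model. The answer is decided by the Hölder exponent $\nu$ of the second derivative of the loss. We first give a one-round algorithm that works for **every** number of machines when $\nu=1$, which covers logistic regression. For $\nu<1$ it allows about $N^{\nu/(1+\nu)}$ machines. We then prove that **no** one-round protocol allows polynomially more, except in the trivial regime where a machine can send all its data. For $\nu<1$ and $m\ge\sqrt N$ machines, we show that $\sqrt N(N/m)^{(1-\nu)/2}$ bits per machine are necessary and sufficient, up to logarithms. Finally, $\mathcal O(\log N)$ rounds remove the restriction for every $\nu$, so the obstruction is the lack of interaction.

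## 1 INTRODUCTION

Divide-and-conquer (Zhang et al., 2015; Lin et al., 2017) and random features (Rahimi & Recht, 2007; Rudi & Rosasco, 2017) are two standard ways to scale up kernel methods. Liu et al. (2021) analyzed their combination, DKRR-RF, for the squared loss. In the basic setting, each of $m$ machines sends one model with about $\sqrt N$ coefficients, and the average attains the optimal rate $N^{-1/2}$ in expectation if $m\lesssim\sqrt N$. They also added Newton-Raphson communication rounds to raise the number of machines allowed by their bound in probability. They left other losses as an open direction.

Such results are sufficient conditions for particular algorithms. They do not tell us whether a restriction on $m$ is unavoidable, or whether additional rounds are ever needed.

This paper answers both questions in terms of the smoothness of the loss, and makes three contributions. Firstly, if the second derivative of the loss is Lipschitz, one round with $\tilde{\mathcal O}(\sqrt N)$ bits per machine attains the optimal rate for all $1\le m\le N$. Secondly, if it is only $\nu$-Hölder with $\nu<1$, there is a sharp threshold at $m\approx N^{\nu/(1+\nu)}$ that binds every one-round protocol. For expectile regression, whose loss is piecewise quadratic, the threshold exponent is zero. Finally, we determine how long the messages must be when there are many machines, and observe that a logarithmic number of rounds makes short messages sufficient again.

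**Related Work**

*Distributed kernel learning.* The admissible number of machines has been studied for ridge regression and spectral algorithms (Zhang et al., 2015; Lin et al., 2017; Lin & Cevher, 2020), with communications (Lin et al., 2020; Liu et al., 2021; Yin et al., 2021), and for robust losses (Meng et al., 2026). All these guarantees restrict $m$. Shang & Cheng (2017) proved limits for averaged smoothing splines. For the squared loss, sending the whole local Gram matrix of the features works for any $m$ (see, e.g., Alsulaimawi, 2026), but it takes about $N$ numbers here.

*General losses.* One-round estimation has been analyzed in parametric models (Zhang et al., 2013; Salehkaleybar et al., 2021). Those bounds deteriorate with the dimension or the condition number, both of which are about $\sqrt N$ here. Approximate Newton methods (Shamir et al., 2014; Zhang & Xiao, 2015) use several rounds.

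*Lower bounds.* Zhu & Lafferty (2018) and Barnes et al. (2020) bound the number of bits needed in sequence models and parametric models. Interaction is known to be necessary for worst-case local quadratics (Arjevani & Shamir, 2015), and for some convex problems when each user holds one sample and sends few bits (Dagan & Feldman, 2020). Our lower bound concerns i.i.d. data, many samples per machine, and messages long enough to hold a complete model.

## 2 BACKGROUND

The sample $\mathcal D$ consists of $N$ i.i.d. pairs from an unknown distribution $\rho$ on $\mathcal X\times\mathcal Y$. Each of $m$ local machines holds $k=N/m$ of them. We write
$$L=\log N,\qquad\lambda=N^{-1/2},$$
and $\tilde{\mathcal O}$ hides powers of $L$.

**Random Features.** The kernel is $K(x,x')=\int\psi(x,\omega)\psi(x',\omega)\,d\varrho(\omega)$ with $|\psi|\le1$, and $\mathcal H_K$ is its RKHS. The machines share $M=\lceil\sqrt NL\rceil$ independent draws $\omega_l\sim\varrho$, and we set
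$$\phi(x)=M^{-1/2}\big(\psi(x,\omega_1),\dots,\psi(x,\omega_M)\big)^{\mathrm T},\qquad f_w=w^{\mathrm T}\phi .$$

**Losses.** The risk is $\mathcal E(f)=\mathbb E\,\ell(y,f(x))$. Primes denote derivatives in the prediction.

**Assumption 1** (smoothness $\nu\in[0,1]$). *The function $\ell'(y,\cdot)$ is the integral of a function $\ell''(y,\cdot)$. There are constants $0<\alpha\le1\le\beta$ such that, for all $y$ and $u\ne v$,*
$$|\ell'(y,0)|\le\beta,\qquad\alpha\le\ell''(y,u)\le\beta,\qquad|\ell''(y,u)-\ell''(y,v)|\le\beta|u-v|^\nu .$$

**Assumption 2** (basic setting). *The risk has a minimizer $f_{\mathcal H}$ over $\mathcal H_K$, and $\|f_{\mathcal H}\|_K\le R$.*

We assume nothing about the input distribution, and the model may be misspecified. The error of an estimator is $\|\hat f-f_{\mathcal H}\|_\rho^2$, in the norm of $L^2(\rho_{\mathcal X})$. For random-feature predictors it equals the excess risk up to constant factors (Lemma 2).

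**Remark 1.** Curvature is only needed on a bounded range. Add to the loss the convex function of $u$ that vanishes on $[-R,R]$ and has second derivative $\min\{1,(|u|-R)_+\}$. Since $|f_{\mathcal H}|\le R$, the minimizer does not change. In this way the logistic loss is covered with $\nu=1$, as are the pseudo-Huber and log-cosh losses with bounded labels.

**One-Round Protocols.** Each machine sends one $B$-bit message, which depends on its own data and on randomness independent of the data. This randomness may be shared. The global machine outputs a function $\hat f$. When counting bits in upper bounds, we assume that $\mathcal Y$ is finite, or that it is a bounded interval on which $\ell'$ is uniformly Lipschitz in $y$.

## 3 ONE-ROUND LEARNING WITH LINEARIZED LOSSES

**Motivation.** A machine must describe its gradient before it knows where the global machine will evaluate it. This is manageable when the gradient is affine in $w$. Each machine therefore computes a pilot estimate $g$ of $f_{\mathcal H}$ and replaces $\ell'(y,u)$ by $a+bu$, where
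$$b=\ell''(y,g(x)),\qquad a=\ell'(y,g(x))-b\,g(x).$$
By Assumption 1,
$$|\ell'(y,u)-a-bu|\le\beta|u-g(x)|^{1+\nu}.\tag{1}$$

Suppose this remainder has mean square $\delta$ at $u=f_{\mathcal H}(x)$. If $\delta\le\lambda$, it can be ignored. Otherwise the global machine can correct it from a $\delta$-fraction of the raw data, that is, from $k\delta$ points per machine.

For $\nu=1$, $\delta$ is governed by the *fourth* moment of the pilot's error. The usual local ridge estimator may be wrong by a constant on a region of mass $k^{-1/2}$, so it only gives $\delta\approx k^{-1/2}$. We construct a pilot with $\delta=\tilde{\mathcal O}(1/k)$, so that polylogarithmically many raw points suffice. For general $\nu$ we put
$$\delta=\min\big\{1,(L^4/k)^{(1+\nu)/2}\big\}.$$

The building block $\mathrm{SGD}(g,\mu,\eta,n)$ starts from $w_0=0$, makes $n$ steps on fresh samples, and returns $w_n$:
$$w_i=w_{i-1}-\eta\big[(a_i+b_if_{w_{i-1}}(x_i))\phi(x_i)+\mu w_{i-1}\big].\tag{2}$$
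The constants $R_1,\varepsilon,C_*,C_{**}$ below depend only on $\alpha,\beta,R,\nu$ and are fixed in the Appendix.

---

**Algorithm 1** Local pilot, computed from the first $\lfloor k/2\rfloor$ local samples

If $\delta=1$, return $g=0$. Otherwise, if $\nu=0$, return the averaged iterate of projected SGD for $\ell$ on $\{\|w\|\le R_1\}$. In all other cases:

**Initialize:** Let $g_0=0$ and $\mu_t=(R_1/\varepsilon)^{2+2\nu}(1+\varepsilon)^{-t}$. Let $T$ be the last index with $\mu_T\ge\max\{\delta,\lambda\}$, and let $n=\lfloor k/(2T)\rfloor$.

**For** $t=1,\dots,T$:

1. Set $\eta_t=2\log(1/\varepsilon)/(\mu_tn)$ and $\tau_t=C_*\sqrt{L\eta_t}$.
2. Let $\tilde f_t$ be the predictor returned by $\mathrm{SGD}(g_{t-1},\mu_t,\eta_t,n)$.
3. Define $g_t(x)$ by projecting $g_{t-1}(x)$ onto $[\tilde f_t(x)-\tau_t,\tilde f_t(x)+\tau_t]$, and then onto $[-R_1,R_1]$.

**Output:** $g=g_T$.

---

When $\delta>\lambda$, a block of $q$ samples is summarized by a *packet*. Draw $l$ uniformly from $\{1,\dots,M\}$. The packet consists of $l$, the record $(\phi(x_1),y_1,a_1,b_1)$ of the first sample, and the two vectors
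$$U=\frac1q\sum_{i=1}^qa_i\phi(x_i),\qquad U'=\frac1q\sum_{i=1}^qb_i\psi(x_i,\omega_l)\phi(x_i).$$
From a packet, the global machine can compute an unbiased gradient of the *original* risk at any $w$:
$$G(w)=U+\sqrt M\,w_l\,U'+\big[\ell'(y_1,f_w(x_1))-a_1-b_1f_w(x_1)\big]\phi(x_1).\tag{3}$$
Here $w_l$ is the $l$-th coordinate of $w$.

---

**Algorithm 2** One-round distributed learning with random features

Each machine runs Algorithm 1 and has $n=\lceil k/2\rceil$ samples left.

**Case $\delta\le\lambda$.**

- *Local machine:* send $\mathrm{SGD}(g,\lambda,1/(\lambda n),n)$.
- *Global machine:* output the average of the models.

**Case $\delta>\lambda$.**

- *Local machine:* with $q=\max\{1,\lfloor1/(\delta L^3)\rfloor\}$, send the packets of $\lfloor n/q\rfloor$ disjoint blocks.
- *Global machine:* let $Q$ be the total number of packets.
  1. From $Q_0=\lceil\sqrt NL^2\rceil$ packets, form $P=\lambda I+Q_0^{-1}\sum\phi(x_1)\phi(x_1)^{\mathrm T}$.
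  2. Set $w^0=0$ and $S=\lceil C_{**}L\rceil$.
  3. For $t=1,\dots,S$, let $\bar G_t$ be the average of (3) over $Q_t=\lfloor Q/(4(S-t+1)^2)\rfloor$ unused packets, and set
  $$w^t=\Pi\Big(w^{t-1}-\tfrac1{2\beta}P^{-1}\big[\bar G_t(w^{t-1})+\lambda w^{t-1}\big]\Big).\tag{4}$$
  Here $\Pi$ projects onto $\{\|w\|\le R_1\}$ in the norm $\|w\|_P=(w^{\mathrm T}Pw)^{1/2}$.
  4. Output $f_{w^S}$.

---

**Complexity analysis.** Counting one unit per feature evaluation, each local machine uses $\tilde{\mathcal O}(k\sqrt N)$ time. The global machine uses $\tilde{\mathcal O}(N^{1.5})$ time, and iteration (4) involves no communication. A message has $M$ numbers in the first case. In the second case it has at most $2k\delta L^3\le2L^7k^{(1-\nu)/2}$ packets, each of $\mathcal O(M)$ numbers.

## 4 THEORETICAL ANALYSIS

### 4.1 Optimal Learning Rates in One Round

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\nu=1$. For every number of machines $m$, Algorithm 2 uses one round and $\tilde{\mathcal O}(\sqrt N)$ bits per machine, and*
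$$\mathbb E\|\hat f-f_{\mathcal H}\|_\rho^2\le CN^{-1/2},\qquad\mathbb E[\mathcal E(\hat f)]-\mathcal E(f_{\mathcal H})\le CN^{-1/2},\tag{5}$$
*where $C$ depends only on $\alpha,\beta,R$.*

The rate has no logarithmic factor, and it is the centralized minimax rate of the basic setting (Caponnetto & De Vito, 2007). Theorem 1 is a special case of the following result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $\nu\in[0,1]$. For every $m$, Algorithm 2 satisfies (5) with $C=C(\alpha,\beta,R,\nu)$. It uses $\tilde{\mathcal O}(\sqrt N)$ bits per machine if $m\le N^{\nu/(1+\nu)}/L^4$, and $\tilde{\mathcal O}(\sqrt N\,k^{(1-\nu)/2})$ bits otherwise.*

### 4.2 When Communications Are Necessary

For $\nu\in[0,1)$ define
$$\ell_\nu(y,u)=\int_0^{u-y}\chi(t)\,dt,\qquad\chi(0)=0,\qquad\chi'(t)=1+\tfrac12\operatorname{sign}(t)\min\{|t|,1\}^\nu .$$
For $|y|\le1$ this loss satisfies Assumption 1 with $\alpha=1/2$ and $\beta=3/2$. The loss $\ell_0$ is the expectile loss with weights $1/4$ and $3/4$.

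**Theorem 3.** *Let $\nu\in[0,1)$, $N\ge N_0(\nu)$ and $A\ge1$, and suppose that $N/k^{1+\nu}\ge A^2L^{80}$. There is a kernel with $|\psi|\le1$ for which the following holds for the loss $\ell_\nu$ and $\mathcal Y=\{-1,0,1\}$. If a one-round protocol satisfies $\mathbb E\|\hat f-f_{\mathcal H}\|_\rho^2\le AN^{-1/2}$ for every $\rho$ with $\|f_{\mathcal H}\|_K\le1$, then*
$$B\ge\frac{\sqrt N}{A^5L^{80}}\,\min\Big\{k^{(1-\nu)/2},\ \frac N{k^{1+\nu}}\Big\}.$$

The protocol may use unlimited computation and may output any function. Together, Theorems 2 and 3 locate the threshold.

**Corollary 1.** *Let $\nu<1$ and $m\asymp N^a$. In the worst case over kernels, losses and distributions satisfying Assumptions 1 and 2 with $(\alpha,\beta,R)=(1/2,3/2,1)$:*

1. *If $a<\nu/(1+\nu)$, one round with $\tilde{\mathcal O}(\sqrt N)$ bits attains the optimal rate.*
2. *If $\nu/(1+\nu)<a<1$, there is $c>0$ such that, for large $N$, every one-round protocol with $B\le N^{1/2+c}$ has error at least $N^{-1/2+c}$.*
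3. *If $a\ge(1+\nu)/(3+\nu)$, the least $B$ that attains the optimal rate in one round is $\sqrt N\,k^{(1-\nu)/2}$, up to logarithmic factors.*

As $\nu$ increases to $1$, the threshold rises to $\sqrt N$. At $\nu=1$ it disappears. It also disappears if the machines may interact.

**Theorem 4.** *Under Assumptions 1 and 2, for every $\nu\in[0,1]$ and every $m$, a protocol with $\mathcal O(L)$ rounds satisfies (5), and each local machine sends and receives $\tilde{\mathcal O}(\sqrt N)$ bits in total.*

Theorem 4 uses the familiar preconditioning idea of Shamir et al. (2014), Zhang & Xiao (2015) and Liu et al. (2021). We include it because, with Theorem 3, it gives a polynomial separation between one round and several.

### 4.3 Compared with the Related Work

Table 1: Requirements for the rate $N^{-1/2}$ in the basic setting, with logarithmic factors omitted.

| Method | Loss | Machines $m$ | Rounds | Communication per machine |
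|---|---|---|---|---|
| DKRR-RF (Liu et al., 2021) | squared | $\le N^{1/2}$ | 1 | $N^{1/2}$ |
| DKRR-RF-CM (Liu et al., 2021), in probability | squared | $\le N^{\frac{t+1}{2t+4}}$ | $\mathcal O(t)$ | $tN^{1/2}$ |
| Local Gram matrices | squared | any | 1 | $N$ |
| Theorem 1 | $\nu=1$ | **any** | 1 | $N^{1/2}$ |
| Theorems 2, 3 | $\nu<1$ | $\le N^{\frac\nu{1+\nu}}$, **sharp** | 1 | $N^{1/2}$ |
| Theorems 2, 3 | $\nu<1$ | $\ge N^{\frac{1+\nu}{3+\nu}}$ | 1 | $N^{1/2}k^{\frac{1-\nu}2}$, **sharp** |
| Theorem 4 | any $\nu$ | any | $\log N$ | $N^{1/2}$ |

**Novelty and Proof Techniques.** For the squared loss the remainder (1) vanishes, and neither the pilot nor the obstruction arises. The main new ingredient of the upper bound is Proposition 2: under misspecification, the pilot attains in $L^{2+2\nu}$ the error $\tilde{\mathcal O}(k^{-1/4})$ that is usual in $L^2$.

Several of its components are known. Running SGD on a quadratic expansion is due to Bach & Moulines (2013). Following the regularization path with Newton steps appears in Marteau-Ferey et al. (2019). Combining pointwise confidence intervals goes back to Lepski (1990) and Goldenshluger & Nemirovski (1997). The packet combines a Taylor control variate (Wang et al., 2013) with a one-coordinate estimate of an inner product (Cesa-Bianchi et al., 2011).

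The lower bound uses the van Trees argument (Gill & Levit, 1995) and the bound on the Fisher information of a message from Barnes et al. (2020). The new ingredient is the hard distribution. One part of it is a large table, and another part selects which linear combination of the rows determines $f_{\mathcal H}$. The machines can learn the selection together, but not individually. The limited smoothness of the loss then makes the relevant combination unpredictable to each of them.

## 5 CONCLUSION

With messages the size of one model, one round suffices for any number of machines when $\ell''$ is Lipschitz. Below this smoothness, every one-round protocol faces the threshold $N^{\nu/(1+\nu)}$, and additional rounds remove it.

The results are theoretical, hold in expectation in the basic setting, and have unoptimized logarithmic factors. Three questions remain open:

- (a) For $\nu<1$ and $m$ between $N^{\nu/(1+\nu)}$ and $N^{(1+\nu)/(3+\nu)}$, polynomially longer messages are necessary, but our two bounds on their length differ.
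- (b) Theorem 3 uses a misspecified distribution and a finite-rank kernel that depends on $N$. The threshold may be different for well-specified models.
- (c) Packets reveal the features and labels of a few samples, and we do not know whether this can be avoided.

## A APPENDIX: NOTATION AND PRELIMINARY

The constants $C,c>0$ depend only on $\alpha,\beta,R,\nu$. We take $N$ larger than such a constant, since otherwise the zero predictor satisfies (5). We write $\|\cdot\|_s$ for the norm of $L^s(\rho_{\mathcal X})$, and $[X]_s=(\mathbb E\|X\|^s)^{1/s}$ for a random variable $X$. Put
$$p=2+2\nu\in[2,4],\qquad\Sigma=\mathbb E[\phi\phi^{\mathrm T}]+\lambda I,\qquad\|w\|_{(\mu)}^2=\alpha\|f_w\|_2^2+\mu\|w\|^2 .$$

Since $\|\phi\|\le1$, we have $\|f_w\|_p^p\le\|f_w\|_2^2\|w\|^{2\nu}$. Hence
$$\|w\|_{(\mu)}\le s\sqrt\mu\quad\Longrightarrow\quad\|f_w\|_p\le s(\mu/\alpha)^{1/p}.\tag{6}$$
By Cauchy–Schwarz, for any function $h(x,y)$ and any positive definite $H\succeq\alpha\mathbb E[\phi\phi^{\mathrm T}]$,
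$$\|H^{-1/2}\mathbb E[h\phi]\|^2\le\mathbb E[h^2]/\alpha.\tag{7}$$

**Lemma 1** (Pinelis, 1994, Theorem 4.1). *For martingale differences $d_i$ in a Hilbert space and $s\ge2$,*
$$\Big[\sum_id_i\Big]_s\le C\sqrt s\,\Big[\Big(\sum_i\mathbb E_{i-1}\|d_i\|^2\Big)^{1/2}\Big]_s+Cs\Big[\max_i\|d_i\|\Big]_s,$$
*where $C$ is an absolute constant.*

Taking $s=5L$ and using Markov's inequality gives a Bernstein bound. With probability $1-N^{-5}$, the mean of $M$ i.i.d. vectors with norm at most $T_0$ and second moment at most $v^2$ is within $C(v\sqrt{L/M}+T_0L/M)$ of its expectation.

**Lemma 2.** *For almost every draw of the features and all $w$,*
$$\tfrac\alpha2\|f_w-f_{\mathcal H}\|_2^2\le\mathcal E(f_w)-\mathcal E(f_{\mathcal H})\le\tfrac\beta2\|f_w-f_{\mathcal H}\|_2^2 .$$

*Proof.* By optimality, $e(x)=\mathbb E[\ell'(y,f_{\mathcal H}(x))\mid x]$ is orthogonal to $\mathcal H_K$ in $L^2(\rho_{\mathcal X})$. For independent $x,x'$ this gives
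$$\int\big(\mathbb E[e(x)\psi(x,\omega)]\big)^2d\varrho(\omega)=\mathbb E[e(x)K(x,x')e(x')]=0 .$$
So $e$ is almost surely orthogonal to $f_w-f_{\mathcal H}$ for all $w$, and Taylor's formula finishes the proof. □

Let $w_\mu$ minimize $F_\mu(w)=\mathcal E(f_w)+\frac\mu2\|w\|^2$, and write $f_\mu=f_{w_\mu}$.

**Lemma 3.** *There is a constant $R_1\ge\max\{R,1\}$ such that, with probability $1-2N^{-5}$ over the features, for all $\mu'\ge\mu\ge\lambda$,*
$$\|w_\mu\|\le R_1,\qquad\|f_\mu-f_{\mathcal H}\|_2^2+\|f_\mu-f_{\mathcal H}\|_p^p\le C\mu,\qquad\|w_{\mu'}-w_\mu\|_{(\mu)}\le R_1\frac{\mu'-\mu}{\sqrt\mu}.$$

*Proof.* Write $f_{\mathcal H}=\int h(\omega)\psi(\cdot,\omega)\,d\varrho$ with $\int h^2d\varrho\le R^2$, and let $\tilde h=h\mathbf 1\{|h|\le RN^{1/4}\}$. Replacing $h$ by $\tilde h$ changes the function by at most $RN^{-1/4}$ at every point.

Let $w^\circ$ have coordinates $\tilde h(\omega_l)/\sqrt M$. The Bernstein bound, applied to $\tilde h\psi$ and to $\tilde h^2$, gives $\|f_{w^\circ}-f_{\mathcal H}\|_2^2\le C\lambda$ and $\|w^\circ\|\le C$. Then $F_\mu(w_\mu)\le F_\mu(w^\circ)$ and Lemma 2 yield
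$$\alpha\|f_\mu-f_{\mathcal H}\|_2^2+\mu\|w_\mu\|^2\le C\mu .$$
The $L^p$ bound follows because $|f_\mu-f_{\mathcal H}|\le2R_1$.

Finally, for $\Delta=w_{\mu'}-w_\mu$,
$$\|\Delta\|_{(\mu)}^2\le\langle\nabla F_\mu(w_{\mu'})-\nabla F_\mu(w_\mu),\Delta\rangle=(\mu-\mu')\langle w_{\mu'},\Delta\rangle\le(\mu'-\mu)R_1\frac{\|\Delta\|_{(\mu)}}{\sqrt\mu}.\qquad\square$$

In Appendices B and C we condition on features for which Lemmas 2 and 3 hold.

## B APPENDIX: THE LOCAL PILOT

### B.1 Error Decomposition for Linearized SGD

**Proposition 1.** *Let $g$ be fixed, with $|g|\le R_1$ and $\|g-f_\mu\|_p\le\kappa\mu^{1/p}$. Suppose that $\mu\ge\lambda$, $\eta(\beta+\mu)\le1$ and $\eta\mu n\ge1/2$. Then the output of (2) satisfies $\|w_n\|\le C/\mu$, and its mean $\bar w_n$ satisfies*
$$\|\bar w_n-w_\mu\|_{(\mu)}\le C(e^{-\eta\mu n}+\kappa^{1+\nu})\sqrt\mu.\tag{8}$$
*Moreover, for every $x$ and $2\le s\le c/\eta$,*
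$$[f_{w_n}(x)-f_{\bar w_n}(x)]_s\le C(1+\kappa^{1+\nu})\sqrt{s\eta}.\tag{9}$$

*Proof.* We have $|a_i|\le C$ and $\alpha\le b_i\le\beta$. Thus $\|w_i\|\le(1-\eta\mu)\|w_{i-1}\|+C\eta$, which gives the first claim. This step does not use the accuracy of $g$.

*Mean.* Let $H=\mathbb E[b\phi\phi^{\mathrm T}]+\mu I$. Since $\nabla F_\mu(w_\mu)=0$,
$$d:=\mathbb E[(a+bf_\mu)\phi]+\mu w_\mu=\mathbb E[(a+bf_\mu-\ell'(y,f_\mu))\phi].$$
By (1) and (7), $\|H^{-1/2}d\|\le C\kappa^{1+\nu}\sqrt\mu$. The update is affine and uses a fresh sample, so
$$\bar w_i-w_\mu=-(I-\eta H)^iw_\mu-\big(I-(I-\eta H)^i\big)H^{-1}d .$$
Now $\|w\|_{(\mu)}\le\|H^{1/2}w\|$ and $\sup_{h\ge\mu}\sqrt h\,e^{-\eta nh}=\sqrt\mu\,e^{-\eta\mu n}$. This proves (8). The same formula gives $\|\bar w_i\|\le C(1+\kappa^{1+\nu})$ for all $i$.

*Fluctuation.* Let $\Delta=\max_{i\le n}\sup_x[f_{w_i}(x)-f_{\bar w_i}(x)]_s$, which is finite. Let $\zeta_i=a_i+b_if_{w_{i-1}}(x_i)$. For every fixed value of $(x_i,y_i)$,
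$$[\zeta_i]_s\le Z:=C(1+\kappa^{1+\nu})+\beta\Delta .$$
Fix $x$ and $j\le n$, and put $v_i=(I-\eta H)^{j-i}\phi(x)$. Unrolling (2) gives
$$f_{w_j}(x)-f_{\bar w_j}(x)=-\sum_{i\le j}d_i,\qquad d_i=\eta\big(\zeta_if_{v_i}(x_i)-\mathbb E_{i-1}[\zeta_if_{v_i}(x_i)]\big).$$
Here $|f_{v_i}|\le1$ and $\sum_i\|f_{v_i}\|_2^2\le\alpha^{-1}\sum_iv_i^{\mathrm T}Hv_i\le1/(\alpha\eta)$. Minkowski's integral inequality and the independence of $(x_i,y_i)$ from $w_{i-1}$ give
$$\Big[\sum_i\mathbb E_{i-1}d_i^2\Big]_{s/2}\le\frac{\eta Z^2}\alpha,\qquad\sum_i\mathbb E|d_i|^s\le\frac{(2\eta Z)^s}{\alpha\eta}.$$
By Lemma 1, $\Delta\le C(\sqrt{s\eta}+s\eta^{1-1/s})Z$. For $s\eta\le1$ we have $s\eta^{1-1/s}=s^{1/s}(s\eta)^{1-1/s}\le2\sqrt{s\eta}$. When $s\eta\le c$, the term $\beta\Delta$ in $Z$ can be absorbed on the left, and (9) follows. □

### B.2 Accuracy of the Pilot

**Proposition 2.** *With probability $1-N^{-5}$, the output of Algorithm 1 satisfies $\|g-f_{\mathcal H}\|_p^p\le C\max\{\delta,\lambda\}$.*

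*Proof.* The case $\delta=1$ is trivial, so let $k>L^4$.

If $\nu=0$, the loss is convex and $C$-Lipschitz in $w$ on the ball. Projected SGD with step $k^{-1/2}$ has regret $C\sqrt k$. Online-to-batch conversion (Cesa-Bianchi et al., 2004) then gives $\mathcal E(g)\le\mathcal E(f_\lambda)+C\sqrt{L/k}$ with probability $1-N^{-5}$, and Lemmas 2 and 3 give the claim.

Now let $\nu>0$. We prove by induction that
$$\|g_t-f_{\mu_t}\|_p\le\varepsilon\mu_t^{1/p}.\tag{10}$$
This holds for $t=0$ by the choice of $\mu_0$. Assume it holds up to $t-1$, condition on the earlier stages, and let $\bar f_t$ be the conditional mean of $\tilde f_t$.

*Step 1: the bias contracts.* Lemma 3 and (6) give $\|g_{t-1}-f_{\mu_t}\|_p\le C_1\varepsilon\mu_t^{1/p}$. Since $e^{-\eta_t\mu_tn}=\varepsilon^2$, (8) and (6) give
$$\|\bar f_t-f_{\mu_t}\|_p\le C_2\varepsilon^{1+\nu}\mu_t^{1/p}.$$
The constants $C_1,C_2$ do not depend on $\varepsilon$. Fix $\varepsilon\le1/2$ with $C_1\varepsilon\le1$ and $C_2\varepsilon^\nu\le1/2$. Later constants may depend on $\varepsilon$.

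We have $T\le CL$ and $\mu_t\ge\delta\ge L^4/k$, so $\eta_t\le C/L^3$ and $\eta_t\mu_t\le C/L^3$. Hence Proposition 1 does apply, also with $s=10L$. Using (8) once more together with Lemma 3, we have
$$\|\bar f_t-f_{\mu_t}\|_p\le\tfrac\varepsilon2\mu_t^{1/p},\qquad\|\bar f_t-f_{\mathcal H}\|_2^2\le C\mu_t.\tag{11}$$

*Step 2: the intervals contain the mean.* Apply (9) with $s=10L$. For a suitable $C_*$ and every $x$,
$$\mathbb P\big(|\tilde f_t(x)-\bar f_t(x)|>\tau_t\big)\le N^{-10}.$$
By Fubini and Markov, with probability $1-N^{-6}$ the set of such $x$ has measure at most $N^{-4}$. We work on these events for all stages. Let $\mathcal X_t$ be the set of $x$ at which all intervals up to stage $t$ contain their means. Its complement has measure at most $TN^{-4}$.

*Step 3: the noise does not accumulate.* Let $x\in\mathcal X_t$, $1\le i\le t$ and $|u|\le R_1$. The projection of $g_{i-1}(x)$ onto the $i$-th interval lies between $g_{i-1}(x)$ and $\bar f_i(x)$, and is within $2\tau_i$ of the latter. Clipping can only bring it closer to $u$. So, at $x$,
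$$|g_i-u|\le|\bar f_i-u|+2\tau_i,\qquad|g_i-u|\le\max\{|g_{i-1}-u|,|\bar f_i-u|\}.\tag{12}$$
Take $u=f_{\mathcal H}(x)$. Use the first inequality at stage $i$ and the second at all later stages:
$$|g_t-f_{\mathcal H}|\le2\tau_i+\max_{i\le j\le t}|\bar f_j-f_{\mathcal H}|.$$
By (11), the maximum has squared $L^2$ norm at most $C\sum_{j\ge i}\mu_j\le C\mu_i$. Therefore
$$\rho_{\mathcal X}\big(\mathcal X_t\cap\{|g_t-f_{\mathcal H}|>4\tau_i\}\big)\le C\mu_i/\tau_i^2 .$$
The widths satisfy $\tau_i\le\tau_{i+1}\le2\tau_i$, $\mu_i\tau_i^2\le CL^2/k$ and $\tau_1^2\le\mu_1$. Summing over the levels gives
$$\int_{\mathcal X_t}\min\{|g_t-f_{\mathcal H}|,4\tau_t\}^4d\rho_{\mathcal X}\le(4\tau_1)^4+C\sum_{i<t}\tau_{i+1}^4\frac{\mu_i}{\tau_i^2}\le\frac{CL^3}k.\tag{13}$$
By Lemma 3, we also have $\int\min\{|f_{\mathcal H}-f_{\mu_t}|,2\tau_t\}^4d\rho_{\mathcal X}\le C\tau_t^2\mu_t\le CL^2/k$.

*Step 4: closing the induction.* On $\mathcal X_t$, the first inequality of (12) with $u=f_{\mu_t}(x)$, combined with the triangle inequality, implies
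$$|g_t-f_{\mu_t}|\le|\bar f_t-f_{\mu_t}|+\min\{|g_t-f_{\mathcal H}|,2\tau_t\}+\min\{|f_{\mathcal H}-f_{\mu_t}|,2\tau_t\}.$$
Since $p\le4$, (11) and the bounds of Step 3 give
$$\|g_t-f_{\mu_t}\|_p\le\tfrac\varepsilon2\mu_t^{1/p}+C(L^3/k)^{1/4}+2R_1(TN^{-4})^{1/4}.$$
As $\mu_t^{1/p}\ge\delta^{1/p}=(L^4/k)^{1/4}$, this proves (10) for large $N$.

The total failure probability is at most $TN^{-6}\le N^{-5}$. Finally $\mu_T\le2\max\{\delta,\lambda\}$, so (10) and Lemma 3 complete the proof. □

## C APPENDIX: PROOFS OF THEOREMS 1, 2 AND 4

*Proof of Theorem 2.* The output always has $\|w\|\le C\sqrt N$, so events of probability $\mathcal O(N^{-4})$ are negligible. Condition on the pilots, and assume that all of them satisfy Proposition 2. By Lemmas 2 and 3, it suffices to show that $\mathbb E\|\hat f-f_\lambda\|_2^2\le C\lambda$. Note that $\delta\le\lambda$ is equivalent to $m\le N^{\nu/(1+\nu)}/L^4$.

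**Case $\delta\le\lambda$.** Here $\eta=1/(\lambda n)\le2/L^4$, and every pilot satisfies $\|g-f_\lambda\|_p\le C\lambda^{1/p}$. By (8), the mean of each local model is within $C\sqrt\lambda$ of $f_\lambda$ in $L^2$. The local models are independent, and by (9) each has pointwise variance at most $C\eta$. Thus
$$\mathbb E\|\hat f-f_\lambda\|_2^2\le C\lambda+\frac{C\eta}m\le C\lambda+\frac C{\lambda N}\le C\lambda .$$

**Case $\delta>\lambda$.** The definitions give
$$q\le n,\qquad q\le1/\delta<1/\lambda,\qquad qQ\ge N/4,\qquad Q\ge\sqrt NL^3/4 .$$
It follows that $Q_0+\sum_tQ_t\le Q$ and $\lambda Q_t\ge cL$. Given the pilots, the packets are independent.

*One packet.* Since $\mathbb E_l[\sqrt Mw_l\psi(x,\omega_l)]=f_w(x)$, we have $\mathbb EG(w)=\nabla_w\mathcal E(f_w)$. Let $\|w\|\le R_1$. We bound the three terms of (3) in the norm $\|\cdot\|_{\Sigma^{-1}}$, using $\|\phi\|_{\Sigma^{-1}}^2\le1/\l\!\!\,ambda$, that is, $\phi^{\mathrm T}\Sigma^{-1}\phi\le1/\lambda$.

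- The variance of $U$ is at most $C/(\lambda q)$.
- Given $l$, the mean of $U'$ has norm at most $C$ by (7), and its variance is at most $C/(\lambda q)$. Also $\mathbb E_l[Mw_l^2]=\|w\|^2$. As $\lambda q\le1$, the second term has second moment at most $C/(\lambda q)$.
- The map $u\mapsto\ell'(y,u)-bu$ is $\beta$-Lipschitz. By (1), the bracket in (3) is at most $\beta|f_{\mathcal H}-g|^{1+\nu}+\beta|f_w-f_{\mathcal H}|$ in absolute value. Its second moment is therefore at most $C(\delta+\|w-w_\lambda\|_\Sigma^2)$.

Since $\delta\le1/q$, these bounds add up to
$$\mathbb E\|G(w)-\mathbb EG(w)\|_{\Sigma^{-1}}^2\le\frac C\lambda\Big(\frac1q+\|w-w_\lambda\|_\Sigma^2\Big).\tag{14}$$

*The preconditioner.* The matrices $\Sigma^{-1/2}(\phi\phi^{\mathrm T}+\lambda I)\Sigma^{-1/2}$ are positive, have mean $I$, and have norm at most $2/\lambda$. The matrix Chernoff inequality (Tropp, 2012) gives $\frac23\Sigma\preceq P\preceq\frac32\Sigma$, except with probability $2Me^{-c\lambda Q_0}\le N^{-4}$. We condition on $P$, and use only that $\frac12\Sigma\preceq P\preceq2\Sigma$.

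*The iteration.* We have $\nabla F_\lambda(w)=H_w(w-w_\lambda)$, where $H_w=\mathbb E[b_w\phi\phi^{\mathrm T}]+\lambda I$ and $b_w\in[\alpha,\beta]$ is a difference quotient of $\ell'$. Hence $\frac\alpha2P\preceq H_w\preceq2\beta P$. The noiseless step in (4) therefore contracts the $P$-distance to $w_\lambda$ by the factor $\vartheta=1-\alpha/(4\beta)$. The projection does not increase this distance, because $\|w_\lambda\|\le R_1$.

Let $E_t=\mathbb E\|w^t-w_\lambda\|_P^2$. Each batch is independent of $w^{t-1}$, so (14) gives
$$E_t\le\Big(\vartheta^2+\frac C{\lambda Q_t}\Big)E_{t-1}+\frac C{\lambda qQ_t}\le\vartheta E_{t-1}+\frac{C(S-t+1)^2}{\lambda N}.$$
With $C_{**}=4\beta/\alpha$,
$$E_S\le C\vartheta^S+\frac C{\lambda N}\sum_{j\ge1}j^2\vartheta^{j-1}\le C\lambda .$$

**Bits.** Every transmitted number is at most $CN$ in absolute value. Round it to a multiple of $N^{-5}$, which takes $\mathcal O(L)$ bits; labels from a finite set are sent exactly. This changes the average, $P$ and $G(w)$ by $\mathcal O(N^{-4})$, uniformly on the ball. The bound $\frac12\Sigma\preceq P\preceq2\Sigma$ survives, and each step of the recursion gains a term $\mathcal O(N^{-2})$. The message lengths follow from Section 3. □

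*Proof of Theorem 1.* Take $\nu=1$ in Theorem 2. □

*Proof of Theorem 4.* Build $P$ from $Q_0$ samples. If $k\ge Q_0$, the first machine holds $P$ and performs the updates, and the global machine aggregates and relays. Otherwise $m>N/Q_0$, and each machine forwards at most $\lceil Q_0/m\rceil=\mathcal O(L^4)$ feature vectors to the global machine.

Run (4) with $Q=N$, using one unused sample in place of each packet and $G(w)=\ell'(y,f_w(x))\phi(x)$. At step $t$, each machine receives $w^{t-1}$ and returns the sum of its terms in batch $t$. Inequality (14) holds with $q=1$, so the preceding recursion applies. □

## D APPENDIX: PROOF OF THEOREM 3

### D.1 The Hard Distributions

Write $\chi(t)=t+\gamma(t)$. The function $\gamma$ is even, and $\gamma(t)=|t|^{1+\nu}/(2+2\nu)$ for $|t|\le1$.

Put $\epsilon=A/\sqrt N$. Let $D$ be a power of two in $[\sqrt kL^3,2\sqrt kL^3)$, and set
$$r=(2L\sqrt D)^{-(1+\nu)},\qquad n=\lfloor1/(\epsilon L^{14})\rfloor .$$
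Then $r^2\ge k^{-(1+\nu)/2}/(64L^{10})$. The hypothesis of the theorem gives
$$nr^2\ge L^7,\qquad\text{and hence}\qquad n\ge L^2D.\tag{15}$$
Let $J$ be a multiple of $D$ in $[n^2r^2L^7,2n^2r^2L^7]$. Then $n\le J\le N$.

**Kernel.** Let $H_1,\dots,H_D$ be the rows of a Hadamard matrix. Take $J/D$ copies of this matrix, multiply the columns of each by independent random signs, and call the resulting rows $g_1,\dots,g_J$. By Hoeffding's inequality and a union bound, we can fix the signs so that, for all $l$ and $u\ne u'$,
$$\frac1J\sum_ug_ug_u^{\mathrm T}=I,\qquad|\langle g_u,g_{u'}\rangle|\le\frac D2,\qquad|\langle H_l,g_u\rangle|\le L\sqrt D.\tag{16}$$

Inputs are pairs $x=(v,z)$ with $v\in\{0,\pm e_i,\pm g_u/\sqrt D\}$ and $z\in\{0\}\cup\{\pm1\}^n$. With probability $1/2$ each, the random feature is $\langle H_l,v\rangle/L$ for a uniform $l$, or $z_a$ for a uniform $a$. Then $|\psi|\le1$. The RKHS consists of the functions
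$$f_{\theta,w}(v,z)=\langle\theta,v\rangle+\langle w,z\rangle,\qquad\|f_{\theta,w}\|_K^2=2L^2\|\theta\|^2+2n\|w\|^2 .$$

**Distributions.** For $\sigma\in\{\pm1\}^D$ and $V\in[-\frac12,\frac12]^{J\times n}$, put $\theta^\sigma=\sigma/(2L\sqrt D)$. A sample has one of three equally likely types. Below, $s$ is a uniform sign and the indices $i,u$ are uniform.

- **Type I:** $x=(se_i,0)$ and $y=sy_0$, where $y_0\in\{\pm1\}$ has mean $2\theta_i^\sigma$.
- **Type II:** $x=(sg_u/\sqrt D,z)$ and $y=0$. Given $u$ and $s$, the $z_a\in\{\pm1\}$ are independent with means $V_{ua}$.
- **Type III:** $x=(0,z)$ with $z$ uniform on $\{\pm1\}^n$, and $y=0$.

Under the prior, $\sigma$ is uniform. Independently, the entries of $V$ are i.i.d. with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$, whose Fisher information is $4\pi^2$. Define
$$Z_u=\frac{\langle\sigma,g_u\rangle}{\sqrt D},\qquad t_u=\frac{\langle\theta^\sigma,g_u\rangle}{\sqrt D},\qquad h_u=\cos(LZ_u),\qquad W_a=\frac1J\sum_u\gamma(t_u)V_{ua}.$$
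Since $|t_u|\le1$, we have $\gamma(t_u)=r|Z_u|^{1+\nu}/(2+2\nu)$. We also write $|f_{\theta,w}|^2=\|\theta\|^2/D+\|w\|^2$ and $f^\sigma=f_{\theta^\sigma,0}$.

**Lemma 4.** *On an event $\mathcal G$ of prior probability $1-e^{-cL^2}$, we have $c|f|\le\|f\|_2\le C|f|$ for all $f\in\mathcal H_K$. Moreover, $|f_{\mathcal H}-f^\sigma|^2\le C/(nL)$ and $\|f_{\mathcal H}\|_K\le1$.*

*Proof.* By Hoeffding's inequality, with probability $1-e^{-cL^2}$ all $|Z_u|\le L$ and all $|W_a|\le rL^3/\sqrt J$. In that case $\|W\|^2\le1/(nL)$. A $J\times n$ matrix with independent, centered, bounded entries and $n\le J$ has norm at most $C\sqrt J$ with probability $1-2e^{-J}$ (Vershynin, 2018, Theorem 4.4.5). Let $\mathcal G$ be the event that all these bounds hold.

By (16) and the symmetry in $s$,
$$3\|f_{\theta,w}\|_2^2=2\|\theta\|^2/D+\|w\|^2+\mathbb E_{\rm II}\langle w,z\rangle^2 .$$
The last term is at most $\|w\|^2+\|Vw\|^2/J\le C\|w\|^2$, which proves the norm equivalence.

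The minimizer $f_{\mathcal H}$ exists by strong convexity in finite dimension. We compute the gradient of $3\mathcal E$ at $f^\sigma$. In the $\theta$ direction, averaging over $s$ removes the even function $\gamma$. Type I contributes $(\theta^\sigma-2\theta^\sigma)/D$ and type II contributes $\theta^\sigma/D$, so the total is zero. In the $w$ direction the gradient is $W$. Strong convexity then gives $|f_{\mathcal H}-f^\sigma|\le C\|W\|$.

By (15), $\|f_{\mathcal H}-f^\sigma\|_K^2\le Cn\|W\|^2\le C/L$. Since $\|f^\sigma\|_K^2=1/2$, the last claim follows. □

The next lemma says that the nonlinear part of the loss has a non-negligible high-frequency component. It is the only place where $\nu<1$ is used.

**Lemma 5.** $\mathbb E[\gamma(t_u)h_u]\le-cr/L^3$.

*Proof.* We use the identity $|z|^{1+\nu}=c_\nu\int_0^\infty(1-\cos tz)\,t^{-2-\nu}dt$, where $c_\nu>0$.

The characteristic function of $Z_u$ is $\varphi(t)=\cos^D(t/\sqrt D)$, which is nonnegative because $D$ is even. It satisfies $\varphi(L)\le e^{-L^2/2}$, and $\varphi\ge1/2$ on $[-1,1]$. Put
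$$I(t)=\mathbb E[(1-\cos tZ_u)\cos LZ_u]=\varphi(L)-\tfrac12\varphi(t-L)-\tfrac12\varphi(t+L).$$
Let $t_0=e^{-L^2/4}$. For $t\le t_0$ use $I(t)\le t^2/2$. For $t>t_0$ use $I(t)\le t_0^2-\frac14\mathbf 1\{|t-L|\le1\}$. Then
$$\int_0^\infty I(t)\,t^{-2-\nu}dt\le Ct_0^{1-\nu}-cL^{-2-\nu}\le-cL^{-3}.\qquad\square$$

### D.2 The Information in One Message

Consider a deterministic protocol. Let $Y_j$ be the message of machine $j$. Let $O_j$ be all its data except the vectors $z$ of its type II samples. The law of $O_j$ does not depend on $V$, and the law of $Y_j$ given $(O_j,V)$ does not depend on $\sigma$. Define
$$\partial_a=\sum_uh_u\frac\partial{\partial V_{ua}},\qquad S_{ja}=\partial_a\log\mathbb P(Y_j\mid O_j,V).$$

**Proposition 3.** $\sum_{a=1}^n\mathbb ES_{ja}^2\le CB(k/J+L^2)$.

*Proof.* Index the type II samples of the machine by $b$, with data $(u_b,z_b)$. Put
$$\xi_{ba}=\frac{z_{ba}}{1+V_{u_ba}z_{ba}},\qquad\bar\xi=\mathbb E[\xi\mid O_j,Y_j,V].$$
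Differentiating the likelihood, which is a finite sum, gives $S_{ja}=\sum_bh_{u_b}\bar\xi_{ba}$.

*The message moves the mean of $\xi$ only a little.* Given $(O_j,V)$, the entries of $\xi$ are independent, centered and bounded by $2$. Hence $\mathbb Ee^{\langle\Lambda,\xi\rangle}\le e^{2\|\Lambda\|_F^2}$ for every matrix $\Lambda$. If a message has conditional probability $\pi_0$, Jensen's inequality gives
$$\langle\Lambda,\bar\xi\rangle\le2\|\Lambda\|_F^2+\log(1/\pi_0).$$
Take $\Lambda=\bar\xi/4$ and average over the at most $2^B$ messages. This gives $\mathbb E[\|\bar\xi\|_F^2\mid O_j,V]\le8B$.

Given $O_j$, the vector $\sigma$ is independent of $(Y_j,V)$. With $\Gamma_{bb'}=\mathbb E[h_{u_b}h_{u_{b'}}\mid O_j]$, it follows that
$$\sum_a\mathbb ES_{ja}^2=\mathbb E\operatorname{tr}(\bar\xi^{\mathrm T}\Gamma\bar\xi)\le8B\,\mathbb E\|\Gamma\|.\tag{17}$$

*One machine cannot predict $h$.* Given $O_j$, the $\sigma_i$ are independent, with means
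$$\bar\sigma_i=\tanh\Big(T_i\operatorname{artanh}\frac1{L\sqrt D}\Big).$$
Here $T_i$ is the sum of the values $y_0$ over the machine's type I samples with index $i$. By Bernstein's inequality, with probability $1-e^{-cL^2}$,
$$|T_i|\le\frac k{LD^{3/2}}+L\sqrt{k/D}+L^2\quad\text{for all }i,$$
and no index $u$ occurs more than $2k/J+L^2$ times on the machine. Since $D\ge\sqrt kL^3$, on this event all $|\bar\sigma_i|\le1/2$.

Let $u\ne u'$. By (16), each of $g_u\pm g_{u'}$ has at least $D/4$ entries of absolute value $2$. For $t=2L/\sqrt D$,
$$\big|\mathbb E[e^{\pm\mathrm it\sigma_i}\mid O_j]\big|^2=1-(1-\bar\sigma_i^2)\sin^2t\le e^{-t^2/2}.$$
Hence $|\mathbb E[\cos L(Z_u\pm Z_{u'})\mid O_j]|\le e^{-L^2/4}$, and so $|\mathbb E[h_uh_{u'}\mid O_j]|\le e^{-L^2/4}$.

On this event, every absolute row sum of $\Gamma$ is at most $2k/J+L^2+1$. Off the event, $\|\Gamma\|\le k$. Substituting into (17) proves the claim. □

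### D.3 Proof of Theorem 3

*Step 1: reduction to a linear predictor.* By Lemma 4, the protocol's guarantee applies on $\mathcal G$. We can therefore fix its randomness so that $\mathbb E[\mathbf 1_{\mathcal G}\|\hat f-f_{\mathcal H}\|_2^2]\le\epsilon$, where the expectation includes the prior. Define
$$\hat\theta_i=\tfrac12\big(\hat f(e_i,0)-\hat f(-e_i,0)\big),\qquad\hat w_a=\mathbb E_{\rm III}[\hat f(0,z)z_a].$$
Clip these numbers to $[-1,1]$, and let $\tilde f=f_{\hat\theta,\hat w}$. This is a function of the messages alone. On $\mathcal G$ the coefficients of $f_{\mathcal H}$ lie in $[-1,1]$, so Bessel's inequality on types I and III gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}|\tilde f-f_{\mathcal H}|^2\big]\le3\epsilon.\tag{18}$$
Because of the clipping, the quantities in Steps 2 and 3 are bounded by a power of $N$, so the complement of $\mathcal G$ contributes negligibly.

*Step 2: an accurate estimator has a small gradient.* For $f=f_{\theta,w}$, let
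$$\Psi(f,V)=3\nabla_w\mathcal E(f)=\mathbb E_{\rm II}[\chi(f(x))z]+w .$$
This is a polynomial in $V$, and $\Psi(f_{\mathcal H},V)=0$. The function $\chi$ is $\frac32$-Lipschitz, so on $\mathcal G$ Cauchy–Schwarz and Lemma 4 give $\|\Psi(f,V)\|\le C|f-f_{\mathcal H}|$. By (18),
$$\mathbb E\|\Psi(\tilde f,V)\|^2\le C\epsilon.\tag{19}$$

*Step 3: the gradient is sensitive to $V$.* Differentiating with $f$ fixed,
$$\partial_a\Psi_a(f,V)=\frac1J\sum_uh_u\,\mathbb E^{(a)}_{\rm II}[\chi(f(x))\mid u].$$
Here $\mathbb E^{(a)}_{\rm II}$ replaces $z_a$ by a uniform sign. This law has density at most $2$ with respect to the type II law.

For $f=f^\sigma$, the inner expectation equals $\gamma(t_u)$. Hence, on $\mathcal G$,
$$\Big|\partial_a\Psi_a(f,V)-\frac1J\sum_uh_u\gamma(t_u)\Big|\le C|f-f^\sigma| .$$
By (18), Lemma 4 and (15), $\mathbb E[\mathbf 1_{\mathcal G}|\tilde f-f^\sigma|]\le Cn^{-1/2}\le CrL^{-7/2}$. Lemma 5 therefore gives
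$$\sum_{a=1}^n\mathbb E\,\partial_a\Psi_a(\tilde f,V)\le-cnr/L^3.\tag{20}$$

*Step 4: integration by parts.* Let $S_{0a}$ be $\partial_a$ applied to the logarithm of the prior density of $V$. Then $\mathbb ES_{0a}^2\le4\pi^2J$.

The sample space is finite, and the prior density vanishes on the boundary. Integrating by parts in $V$, with $\sigma$ and all $(O_j,Y_j)$ fixed, gives
$$\mathbb E\,\partial_a\Psi_a(\tilde f,V)=-\mathbb E\Big[\Psi_a(\tilde f,V)\sum_{j=0}^mS_{ja}\Big].$$
Because the protocol has one round, $S_{1a},\dots,S_{ma}$ are independent and centered given $(\sigma,V)$. Now sum over $a$ and apply Cauchy–Schwarz, (19), (20) and Proposition 3:
$$\frac{n^2r^2}{L^6}\le C\epsilon\Big(nJ+mB\Big(\frac kJ+L^2\Big)\Big).$$
Since $\epsilon nJ\le2n^2r^2/L^7$, the first term on the right can be absorbed. Using $J\ge n^2r^2L^7$, we get
$$B\ge c\min\Big\{\frac{n^2r^2}{m\epsilon L^8},\ \frac{n^4r^4L}{N\epsilon}\Big\}\ge c\sqrt N\min\Big\{\frac{k^{(1-\nu)/2}}{A^3L^{46}},\ \frac N{k^{1+\nu}A^5L^{75}}\Big\}.$$
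This implies the theorem for large $N$. □

*Proof of Corollary 1.* Part 1 follows from Theorem 2.

In part 2, both $k^{(1-\nu)/2}$ and $N/k^{1+\nu}$ grow as positive powers of $N$. Apply Theorem 3 with $A=N^c$ for a small enough $c$.

In part 3 we have $k\lesssim N^{2/(3+\nu)}$. So $N/k^{1+\nu}$ grows as a positive power of $N$, and the minimum in Theorem 3 is of order $k^{(1-\nu)/2}$. With constant $A$, this matches Theorem 2 up to logarithmic factors. □
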